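# On the complementarity of the limits of stabilized SQP: a counterexample and a sharp threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

Prado, Santos and Simões introduced the *weighted complementary approximate Karush-Kuhn-Tucker* (WCAKKT) conditions to show that, for analytic constraints, several classical methods reach *complementary approximate KKT* (CAKKT) points. They conjectured that globalized SQP methods, such as that of Gill and Robinson, also generate WCAKKT sequences. We disprove this. On a polynomial problem in four variables, the Gill–Robinson method with identity Hessian approximations takes unit steps and converges to a feasible point that is neither CAKKT nor WCAKKT. We then determine how much of the conjecture survives. Suppose that the flexible line search of the method is replaced by an ordinary one, that the Hessian approximations are bounded and uniformly positive definite, and that the constraints are analytic. Then every run converging to a feasible point has a CAKKT subsequence, provided that the exponent $\gamma$ linking the stabilization parameter to the residual is at most $2$. This fails for every rational $\gamma>2$.

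**Keywords:** Nonlinear programming, Sequential optimality conditions, Stabilized SQP

**AMS Classification:** 90C55, 90C46, 90C30

# 1 Introduction

The purpose of this work is to decide whether the analyticity of the constraints is enough to make a sequential quadratic programming (SQP) method reach CAKKT points.

Without constraint qualifications, the limits of an algorithm are described by sequential optimality conditions. The approximate KKT (AKKT) conditions [1] are the usual choice, but they accept points that are plainly not optimal. The CAKKT conditions [3] reject many of those points by asking each product of a constraint and its multiplier to vanish asymptotically.

Prado, Santos and Simões [12] proved that, for analytic constraints, CAKKT follows from the formally weaker WCAKKT conditions. These hold whenever the products asymptotically share a sign, which covers safeguarded augmented Lagrangian methods, barrier methods and, for inequality constraints, inexact restoration. In [12, Section 5] they conjectured that the theory extends to globalized SQP methods, because their merit functions are penalty functions. The example they named is the stabilized method of Gill and Robinson [11]. We read the conjecture in the sense proved there for the other methods: a run that converges to a feasible point should have a WCAKKT subsequence.

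Stabilized SQP is due to Wright [13]. For the globalization of [11] and its descendants, the available guarantees are of AKKT type [10, 15, 16]. The trace condition in [16] involves conic complementarity, but not the products associated with equality constraints. CAKKT points are reached by the primal-dual augmented Lagrangian method of [4], which is a different algorithm. The difficulty with [11] is that its multiplier estimates are accepted without any safeguard whenever the residual is small. By comparison, the elastic safeguard of [6] restricts their growth by design. To our knowledge, the conjecture has remained open.

We prove three results.

- The conjecture is false for the method it names (Theorem 3.1). The counterexample has polynomial data and uses identity Hessian approximations. The failure concerns the limit point itself, so no choice of subsequence or multipliers repairs it.
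- The conjecture becomes true for convergent runs if the flexible line search, which [11] adopts from Curtis and Nocedal [8], is replaced by an ordinary one (Theorem 5.1). We assume analytic constraints, bounded and uniformly positive definite matrices, and a stabilization exponent $\gamma\le2$. The value in [11] is $3/2$. No constraint qualification or bound on the multipliers is needed.
- The bound $\gamma\le 2$ cannot be raised (Theorem 5.2).

The obstruction to CAKKT in our examples is modeled on the example of [3] with constraints $x_1=0$ and $x_1x_2=0$. The work lies in making the algorithm, with all its tests, converge to such a point, and we do this with a self-similar orbit. An orbit on an invariant curve is also used in [14], for a question about local rates of stabilized SQP. The positive result rests on a relative of [12, Theorem 4.1] and of the Bochnak–Łojasiewicz inequality [7].

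Section 2 fixes the terminology. Section 3 describes the method and states the main theorem, which is proved in Section 4. Section 5 treats the ordinary line search, and Section 6 contains final remarks.

**Notation**

- $\|\cdot\|$ is the Euclidean norm, $\mathbf e_j$ is a canonical vector, and $\mathbf 1$ is the vector of ones.
- Minima and positive parts $v_+$ of vectors are taken componentwise.
- $C$ is a positive constant and $\{\varepsilon_k\}$ is a nonnegative sequence tending to zero. Both may change from line to line.

# 2 Preliminaries

As in [11], we consider

$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad h(x)=0,\quad x\ge0, \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^n\to\mathbb R^m$ are of class $C^2$. Let $J$ be the Jacobian of $h$, and let $L(x,\lambda)=f(x)+\lambda^Th(x)$.

**Definition 2.1** ([1, 3, 12]). *Let $x^k\to x^*$, with $x^*$ feasible, and let $\lambda^k\in\mathbb R^m$ and $\mu^k\in\mathbb R^n_+$. The sequence is* AKKT *if $\nabla_xL(x^k,\lambda^k)-\mu^k\to0$ and $\min\{x^k,\mu^k\}\to0$. An AKKT sequence is*

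- CAKKT *if all the products $\lambda_j^kh_j(x^k)$ and $-\mu_i^kx_i^k$ tend to zero;*
- WCAKKT *if these products tend to zero along every subsequence on which some weighted sum of them, with weights converging to positive integers, tends to zero.*

*The limit $x^*$ is then called an AKKT, CAKKT or WCAKKT point, respectively.*

**Theorem 2.1** ([12, Proposition 3.1 and Theorem 3.1]). *Every CAKKT sequence for (1) is WCAKKT. If $h$ is analytic, the converse holds.*

The method monitors the residuals

$$r_V=\|h(x)\|,\qquad r_O=\|\min\{x,\nabla_xL(x,\lambda)\}\|,\qquad r(x,\lambda)=(r_V^2+r_O^2)^{1/2}.$$

Let $x\ge0$ range over a bounded set, and put $\mu=(\nabla_xL-x)_+$. Then $\nabla_xL-\mu=\min\{x,\nabla_xL\}$, and the $i$-th component of this vector equals $x_i$ whenever $\mu_i>0$. Hence

$$\|\nabla_xL(x,\lambda)-\mu\|=r_O,\qquad 0\le\mu^Tx\le C(1+\|\lambda\|)\,r_O. \tag{2}$$

In particular, a convergent sequence with $x^k\ge0$ and $(1+\|\lambda^k\|)\,r(x^k,\lambda^k)\to0$ is CAKKT.

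# 3 The stabilized SQP method and the main result

We describe the method of [11] in the sign convention above, leaving its exponent $3/2$ as a parameter $\gamma$. All our theorems refer to the rules as listed here. The merit function is

$$M(x,\lambda;\bar\lambda,\sigma)=f(x)+\bar\lambda^Th(x)+\frac1{2\sigma}\|h(x)\|^2+\frac{\nu}{2\sigma}\|h(x)-\sigma(\lambda-\bar\lambda)\|^2 .$$

**Algorithm 1.** The parameters are $\gamma,\nu,\eta_D,\lambda_{\max},\phi_0,\psi_0,\tau_0>0$, $\beta\in(0,1)$, $\eta\in(0,1/2)$ and $\bar\sigma_0\ge\sigma_0>0$. Start from $x^0\ge0$ and $\bar\lambda^0=\lambda^0$, and repeat the following steps while $r(x^k,\lambda^k)>0$.

*Step 1.* Choose a symmetric positive definite $H_k$. With all functions evaluated at $x^k$, solve

$$\nabla f+H_kp+J^T\hat\lambda^k=\mu,\qquad h+Jp=\sigma_k(\hat\lambda^k-\bar\lambda^k),\qquad 0\le x^k+p\perp\mu\ge0. \tag{3}$$

Set $q=\hat\lambda^k-\lambda^k$. Let $D_k$ be the derivative of $M(\cdot,\cdot;\bar\lambda^k,\sigma_k)$ at $(x^k,\lambda^k)$ along $(p,q)$.

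*Step 2.* Set $(x^{k+1},\lambda^{k+1})=(x^k,\lambda^k)+\alpha_k(p,q)$, with the largest $\alpha_k\in\{1,\frac12,\frac14,\dots\}$ such that

$$M(x^{k+1},\lambda^{k+1};\bar\lambda^k,\varsigma)-M(x^k,\lambda^k;\bar\lambda^k,\varsigma)\le\alpha_k\eta\max\{D_k,-\eta_D\|(p,q)\|^2\} \tag{4}$$

for some $\varsigma\in[\sigma_k,\bar\sigma_k]$.

*Step 3.* Apply the first case that holds at $(x^{k+1},\lambda^{k+1})$. Those of $\phi,\psi,\tau,\bar\lambda$ that are not mentioned keep their values.

- *V-iterate:* if $r_V+\beta r_O\le\phi_k/2$, halve $\phi_k$ and set $\bar\lambda^{k+1}=\lambda^{k+1}$.
- *O-iterate:* if $\beta r_V+r_O\le\psi_k/2$, halve $\psi_k$ and set $\bar\lambda^{k+1}=\lambda^{k+1}$.
- *M-iterate:* if $M=M(\cdot,\cdot;\bar\lambda^k,\sigma_k)$ satisfies $\|\nabla_\lambda M\|\le\tau_k$ and $\|\min\{x^{k+1},\nabla_xM\}\|\le\tau_k$, halve $\tau_k$ and let $\bar\lambda^{k+1}$ be the projection of $\lambda^{k+1}$ onto $[-\lambda_{\max},\lambda_{\max}]^m$.
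- *F-iterate:* otherwise, change nothing.

*Step 4.* With $r_{k+1}=r(x^{k+1},\lambda^{k+1})$, set $\sigma_{k+1}=\min\{\sigma_k/2,r_{k+1}^\gamma\}$ at an M-iterate and $\sigma_{k+1}=\min\{\sigma_k,r_{k+1}^\gamma\}$ otherwise. Set $\bar\sigma_{k+1}$ equal to either $\bar\sigma_k$ or $\max\{\bar\sigma_k/2,\sigma_{k+1}\}$.

In [11] the last choice is made by a descent test. Our results hold however it is made. Step 2 is the *flexible* line search, and the *ordinary* line search allows only $\varsigma=\sigma_k$.

System (3) has a unique solution, since it characterizes the minimizer of the strictly convex function

$$\nabla f^Tp+\tfrac12p^TH_kp+\tfrac1{2\sigma_k}\|h+Jp+\sigma_k\bar\lambda^k\|^2\quad\text{over } x^k+p\ge0. \tag{5}$$

Substituting (3) into the gradient of $M$ gives

$$D_k=-p^TH_kp-\mu^Tx^k-\frac1{\sigma_k}\|Jp\|^2-\frac{\nu}{\sigma_k}\|Jp-\sigma_kq\|^2. \tag{6}$$

We write $\Delta M$ for the left side of (4) with $\alpha_k=1$. The unit step is accepted whenever $\Delta M\le\eta D_k$.

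**Theorem 3.1 (Main Theorem).** *Let $\gamma=3/2$, and fix the other parameters of Algorithm 1 arbitrarily in their ranges. There are an instance of (1) with $n=m=4$, $f$ quadratic and $h$ polynomial, and a point $x^0$, with the following property. The algorithm with the flexible line search, $H_k=I$ and $\lambda^0=0$ takes only unit steps and converges to a feasible point $x^*$ such that*

(a) *$\liminf r_k=0$, so $x^*$ is an AKKT point;*

(b) *$f$ decreases at unit rate along a feasible segment starting at $x^*$;*

(c) *$x^*$ is neither a CAKKT point nor a WCAKKT point.*

# 4 Self-similar orbits, interpolation and the proof of the main result

Write $x=(y,z+K\mathbf 1)$, where $z=(s,u,w)$ and $K=\tau_0+2$. The shift keeps the iterates away from the bounds. Both of our examples have the form

$$f=y+f_0(z),\qquad h=\big(y\,g_1(z),\,g_2(z),\,g_3(z),\,g_4(z)\big),\qquad g(0)=0, \tag{7}$$

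and $x^*$ is the point with $y=1$ and $z=0$.

All points with $z=0$ and $y\ge0$ are feasible, which gives (b). A CAKKT sequence converging to $x^*$ would have $\lambda_1^kg_1(z^k)\to0$ and $\mu_1^k\to0$. This contradicts stationarity in $y$, which reads $1+\lambda_1^kg_1(z^k)-\mu_1^k\to0$. Thus $x^*$ is not CAKKT, and for polynomial $g$ Theorem 2.1 gives (c). It remains to steer the algorithm to $x^*$.

Let $y=1$, $V=g(z)$, $G=g'(z)$ and $H_k=I$. A step $p\in\mathbb R^3$ in the variables $z$ alone that respects the bounds solves (3), with $\mu=0$, if

$$1+\hat\lambda_1V_1=0,\qquad G^T\hat\lambda=F,\qquad V+Gp=\omega, \tag{8}$$

where $F=-\nabla f_0(z)-p$ and $\omega=\sigma(\hat\lambda-\bar\lambda)$. We shall prescribe $V$ and $G$ along a few arcs and then interpolate.

**Lemma 4.1.** *Consider finitely many analytic arcs $z_i(t)=(t,u_i(t),w_i(t))$ with $z_i(0)=0$. For each $i$, let $P_i$ be an analytic function that vanishes on the other arcs, and let $P_i(z_i(t))$ have a zero of order $d_i$ at $t=0$. Let $V^i(t)=O(t^{3d_i})$ and $G^i(t)=O(t^{2d_i})$ be analytic, with $G^iz_i'=(V^i)'$. Then there is a map $g$, analytic near $0$, with $g(z_i(t))=V^i(t)$ and $g'(z_i(t))=G^i(t)$ for all $i$. It is polynomial if all the data are polynomial and each $P_i(z_i(t))$ is a monomial.*

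*Proof.* Put $\chi_i=P_i(z)/P_i(z_i(s))$ and

$$g(z)=\sum_i\Big[(3\chi_i^2-2\chi_i^3)\,V^i(s)+\chi_i^2\,G^i(s)\,(z-z_i(s))\Big].$$

The assumed orders cancel the denominators. The $i$-th term vanishes, together with its derivative, on the other arcs. On its own arc $\chi_i=1$, so its value is $V^i$ and its Jacobian is $(V^i)'\mathbf e_1^T+G^i(I-z_i'\mathbf e_1^T)=G^i$. ∎

The multipliers will follow the curve

$$\ell(t)=\big(-\tfrac32t^{-N},\ \tfrac32t^{-N},\ t^{1-N},\ 0\big).$$

The next lemma produces the step that takes them to the next scale. It exploits the different exponents of the second and third components.

**Lemma 4.2.** *Let $\theta\ne0$ and $\hat\lambda=\ell(\theta t)$. Let $z,p,F,\omega$ and $V_4$ be analytic functions of $t$, with $z'$, $p/t$ and $\mathbf e_2$ linearly independent for small $t\neq0$. For such $t$, define*

$$a=\hat\lambda^T\omega-F^Tp,\qquad b=Na+ta'-tF^Tz',\qquad V=\Big(-\frac1{\hat\lambda_1},\ \frac{1+a-b}{\hat\lambda_2},\ \frac b{\hat\lambda_3},\ V_4\Big),$$

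*and define $G$ by $Gz'=V'$, $Gp=\omega-V$ and $G\mathbf e_2=(F_2/\hat\lambda_2)\mathbf e_2$. Then (8) holds.*

*Proof.* Only $G^T\hat\lambda=F$ needs verification. We have $\hat\lambda^TV=a$ and

$$t\hat\lambda^TV'=-N+N(1+a-b)+t(a'-b')+(N-1)b+tb'=tF^Tz'.$$

Hence $G^T\hat\lambda-F$ is orthogonal to $p$, to $z'$ and to $\mathbf e_2$. ∎

***Proof of Theorem 3.1.*** The proof has four stages: 1) construct a cycle of three steps; 2) check the line search; 3) check the parameter updates; 4) enter the cycle from $\lambda^0=0$.

*Stage 1.* Take $f_0=-2sw$, $N=16$, $\theta=-1/8$ and $\sigma=t^{24}$, and consider the arcs

$$z_A=(t,\tfrac43t^4,0),\qquad z_B=(t,\tfrac76t^4,0),\qquad z_C=(t,\tfrac76t^4,t).$$

With $\ell^+(t)=\ell(t)+\frac16t^{-8}\mathbf e_4$, the cycle in the variables $(z,\lambda)$ will be

$$(z_A(t),\ell(t))\to(z_B(t),\ell^+(t))\to(z_C(t),\ell^+(t))\to(z_A(\theta t),\ell(\theta t)), \tag{9}$$

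with $y=1$ and $\bar\lambda=\lambda$ at each point.

On the first arc, prescribe

$$V^A=t^{16}\begin{pmatrix}2/3\\2/3\\0\\1/3\end{pmatrix},\qquad 
G^A=\begin{pmatrix}-\frac{32}3t^{15}&4t^{12}&0\\-\frac{32}3t^{15}&4t^{12}&\frac43t^{17}\\0&0&0\\0&t^{12}&0\end{pmatrix}.$$

Then $G^Az_A'=(V^A)'$ and $(G^A)^T\ell=(0,0,2t)=-\nabla f_0$. For $p=(0,-t^4/6,0)$ we have

$$V^A+G^Ap=\tfrac16t^{16}\mathbf e_4=\sigma(\ell^+-\ell),\qquad (G^A)^T(\ell^+-\ell)=-p.$$

So (8) holds with $\hat\lambda=\ell^+$. Moreover,

$$\nabla_xL=0\quad\text{and}\quad r=\|V^A\|=t^{16}\qquad\text{at }(z_A(t),\ell(t)). \tag{10}$$

On the second arc, prescribe

$$V^B=\big(\tfrac23t^{16},\ \tfrac23t^{16}(1+17t^2),\ -18t^{17},\ 0\big),$$

and let $G^B$ have the columns $(V^B)'$, $0$ and $-V^B/t$. Then $G^Bz_B'=(V^B)'$. Since $(\ell^+)^TV^B=-t^2$ and $(\ell^+)^T(V^B)'=0$, we get $(G^B)^T\ell^+=(0,0,t)$. So (8) holds with $p=(0,0,t)$ and $\hat\lambda=\bar\lambda=\ell^+$.

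On the third arc, obtain $V^C$ and $G^C$ from Lemma 4.2, with

$$p=z_A(\theta t)-z_C(t),\qquad \omega=t^{24}\big(\ell(\theta t)-\ell^+(t)\big)=O(t^8),\qquad V_4=0.$$

The polynomial matrix with columns $z_C'$, $p/t$ and $\mathbf e_2$ has constant determinant $\pm\theta$. The functions $a$ and $b$ are Laurent polynomials, with

$$a=c\,t^{-8}+O(t^{-6}),\qquad b=8c\,t^{-8}+O(t^{-6}),\qquad c=\tfrac92\theta^{-16}(\theta^{-16}-1)>0.$$

Hence $V^C$ and $G^C$ are polynomial, $G^C=O(t^6)$, and

$$V^C=8c\,\theta^{15}t^7\mathbf e_3+O(t^8). \tag{11}$$

Since $\theta<0$, we also have, as $t\to0$,

$$(\ell^+)^TV^C=\theta^{16}(a-b)+\theta^{15}b=c\,\theta^{15}(8-7\theta)\,t^{-8}+O(t^{-6})\to-\infty. \tag{12}$$

Now apply Lemma 4.1 with

$$P_A=u-\tfrac76s^4,\qquad P_B=(u-\tfrac43s^4)(w-s),\qquad P_C=w,$$

whose orders are $4$, $5$ and $1$. This gives a polynomial $g$ with all the prescribed values and Jacobians.

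*Stage 2.* Let $t_0>0$ be small. The $j$-th cycle has $t=\theta^jt_0$ and starts at $k=3j+1$. During this cycle $2^{-k}\ge|t|/(8t_0)$. Each iteration at most halves $\phi_k$ and $\bar\sigma_k$, so for small $t_0$,

$$\phi_k\ge4|t|,\qquad\bar\sigma_k\ge|t|. \tag{13}$$

When $\lambda=\bar\lambda$, writing $f^+$ and $h^+$ for the values after a unit step, we have

$$\Delta M=f^+-f+\lambda^T(h^+-h)+\frac{\|h^+\|^2+\nu\|h^+-\varsigma q\|^2-(1+\nu)\|h\|^2}{2\varsigma}. \tag{14}$$

The following estimates hold as $t\to0$, with constants independent of $t_0$.

- In the first step take $\varsigma=\sigma$. Then $\Delta M=-t^2+O(t^8)$ and $D_k=O(t^8)$.
- In the second step take $\varsigma=\bar\sigma_k$. Here $q=0$, so (11)–(13) give $\Delta M\to-\infty$, while $D_k=O(t^2)$.
- In the third step take $\varsigma=\sigma$. By (11), $Q=(1+\nu)\|V^C\|^2/\sigma$ has exact order $t^{-10}$. Since $\sigma q=\omega=O(t^8)$, we obtain $\Delta M=-Q/2+O(t^{-8})$ and $D_k=-(1+o(1))Q$.

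Because $\eta<1/2$, all three unit steps are accepted when $t_0$ is small.

*Stage 3.* At $(z_B,\ell^+)$ we have $\nabla_xL=(0,0,0,-t)$, so $r\ge|t|$ and $r_V+\beta r_O\le2|t|$. By (13) this is a V-iterate. Thus $\bar\lambda$ becomes $\ell^+$, and $\sigma$ is unchanged.

At $(z_C,\ell^+)$, with $p$ and $\omega$ as in the third step,

$$\nabla_zM^Tp=\nabla f_0^Tp+\big(\ell^++(1+\nu)V^C/\sigma\big)^T(\omega-V^C)=-(1+o(1))Q.$$

Hence $\|\nabla_zM\|\to\infty$. The last three components of $x$ exceed $\tau_0$, so this is not an M-iterate. Each of the other three cases leaves $\bar\lambda=\ell^+$. Also $r\ge\|V^C\|\ge t^{16}$, so $\sigma$ is again unchanged.

By (10) and (13), the last point of (9) is a V-iterate, and Step 4 sets $\sigma=(\theta t)^{24}$. The cycle therefore repeats with $\theta t$ in place of $t$.

*Stage 4.* Fix $t_0$, also requiring $t_0^{24}\le\sigma_0$, and start at $y=1$, $z^0=(0,0,1)$. Adding to $g$ the product of $w^2(w-s)^2$ and an affine map preserves the data on the three arcs. It allows any value $V$ and any Jacobian $G$ at $z^0$.

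Let $p=z_A(t_0)-z^0$, $\hat\lambda=\ell(t_0)$, $\omega=\sigma_0\hat\lambda$ and $a=\hat\lambda^T\omega-F^Tp$, and take

$$V=\big(-1/\hat\lambda_1,\ (1+a)/\hat\lambda_2,\ 0,\ T\big).$$

The equations $Gp=\omega-V$ and $G^T\hat\lambda=F$ have a solution, because $p$ and $\hat\lambda$ are nonzero and $\hat\lambda^T(\omega-V)=F^Tp$. So (8) holds. By (6) and (14) with $\varsigma=\sigma_0$, the ratio $\Delta M/D_0$ tends to $1/2$ as $T\to\infty$. For large $T$ the unit step is accepted. It leads to the V-iterate $(z_A(t_0),\ell(t_0))$, with $\sigma_1=t_0^{24}$.

By induction the run follows (9) forever. Thus $x^k\to x^*$, and (10) gives (a). ∎

**Discussion.** The example has smooth data, bounded iterates and constant positive definite matrices. With any positive tolerance on $r$, the method stops and reports success. Yet every iterate has $y=1$. So one of the stationarity error, $|\lambda_1h_1|$ and $|\mu_1x_1|$ is at least $1/3$, whatever multipliers are used.

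For SQP without stabilization, failure is elementary. When minimizing $y$ subject to $yw^2=0$ and $w^2=0$, the linearized constraints force the step $(0,-w/2)$ from $(1,w)$, and the $\ell_1$ merit function accepts it. With $H_k=I$, however, the residual does not tend to zero, much as in [2]. In Algorithm 1 the multipliers can grow quickly only when the linearized infeasibility is large relative to $\sigma$. The second step of (9) creates this situation, and it is the only step that needs $\varsigma>\sigma$.

# 5 Algorithmic consequences: the ordinary line search

We now show that the flexibility of the line search is responsible for Theorem 3.1. Put

$$\tilde\lambda^k=(1+\nu)\big(\bar\lambda^{k-1}+h(x^k)/\sigma_{k-1}\big)-\nu\lambda^k,$$

so that the gradient $\nabla_xM$ in the M-test at $x^k$ equals $\nabla_xL(x^k,\tilde\lambda^k)$.

**Theorem 5.1.** *Consider an infinite run of Algorithm 1 with the ordinary line search, $0<\gamma\le2$, and $\kappa I\preceq H_k\preceq\kappa^{-1}I$ for some $\kappa>0$. Suppose that $x^k$ converges to a feasible point $x^*$ near which $h$ is analytic. Then, along a subsequence and for suitable $\xi^k\in\{\lambda^k,\hat\lambda^k,\tilde\lambda^k\}$,*

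$$(1+\|\xi^k\|)\,r(x^k,\xi^k)\to0.$$

*This subsequence is CAKKT and WCAKKT.*

Analyticity enters only through the next lemma, which replaces the sign agreement used in [12]. Its proof is a curve selection argument of a standard kind. We use three facts about globally subanalytic sets and functions [5, 9]:

- The class is stable under Boolean operations and projections, and hence under taking suprema.
- A point in the closure of such a set is the value at $t=0$ of an analytic arc that lies in the set for small $t>0$.
- Such a function of one variable that tends to zero as $t\downarrow0$ is $O(t^\rho)$ for some $\rho>0$.

**Lemma 5.1.** *Let $h$ be analytic near a feasible point $x^*$. There are $C,\rho>0$ such that, for all $x\ge0$ near $x^*$, all $\lambda$ and all $\mu\ge0$,*

$$\lambda^Th(x)\le\mu^Tx+C\|h(x)\|^\rho\big(\|\lambda\|\,\|h(x)\|+\|J(x)^T\lambda-\mu\|\big).$$

*Proof.* By homogeneity, it suffices to consider the set where $x\ge0$ lies in a small closed ball around $x^*$, $\mu\ge0$, $\|(\lambda,\mu)\|=1$ and $\lambda^Th>\mu^Tx$. On this set,

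$$\Theta=\frac{\lambda^Th-\mu^Tx}{\|\lambda\|\|h\|+\|J^T\lambda-\mu\|}$$

is globally subanalytic, with values in $(0,1]$. By the first and third facts, it is enough to prove that $\Theta\to0$ uniformly as $\|h\|\to0$.

Otherwise there is an analytic arc $(x(t),\lambda(t),\mu(t))$ with $h(x(0))=0$ on which $\Theta$ is bounded away from zero for $t>0$. The function $h(x(t))$ is not identically zero. Let $d\ge1$ be its order, and put $v=tx'(t)/d$. Then $v=O(t)$ and $h-Jv=O(t^{d+1})$.

If the nonnegative function $x_i(t)$ has order less than $d$, then $v_i\le x_i$ for small $t>0$. Otherwise $v_i-x_i=O(t^{d+1})$. Therefore

$$\begin{aligned}\lambda^Th-\mu^Tx&=(J^T\lambda-\mu)^Tv+\mu^T(v-x)+\lambda^T(h-Jv)\\&\le Ct\big(\|J^T\lambda-\mu\|+(\|\lambda\|+\|\mu\|)\|h\|\big).\end{aligned}$$

Since $\|\mu\|\le\|J^T\lambda-\mu\|+C\|\lambda\|$, we get $\Theta=O(t)$, a contradiction. ∎

For an infinite set $\mathcal K\subset\mathbb N$, let $\bar k$ be its largest element smaller than $k$, and let $n(k)$ be the number of its elements smaller than $k$.

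**Lemma 5.2.** *Let $a_k,b_k,w_k>0$, with $w_k$ nondecreasing. Suppose that, for large $k$,*

$$a_k\le a_{\bar k}+\varepsilon_kb_k,\qquad b_k\le(1+\varepsilon_k)\frac{w_k}{w_{\bar k}}\,b_{\bar k}+C(a_k+w_k).$$

*Then $b_k\le \exp(o(n(k)))\,w_k$.*

*Proof.* Dividing by $w_k$ reduces the claim to $w_k\equiv1$. Fix a small $\zeta>0$ and put $Z_k=1+a_k+\zeta b_k$. Once $\varepsilon_k\le\zeta^2$,

$$Z_k\le(1+\zeta^2)Z_{\bar k}+(1+C)\zeta Z_k.$$

Iterating at most $n(k)$ times gives $Z_k=O(c_\zeta^{\,n(k)})$, where $c_\zeta=(1+\zeta^2)/(1-(1+C)\zeta)$. Finally, $c_\zeta\to1$ as $\zeta\to0$. ∎

***Proof of Theorem 5.1.*** The last assertion follows from (2) and Theorem 2.1. Suppose that the first one fails. Then there is $\delta>0$ such that, for all large $k$,

$$(1+\|\xi\|)\,r(x^k,\xi)\ge\delta\qquad\text{for }\xi\in\{\lambda^k,\hat\lambda^k,\tilde\lambda^k\}. \tag{15}$$

We proceed in five stages: 1) show that $\sigma_k\to0$; 2) bound the multipliers; 3) examine the M-iterates; 4) bound the infeasibility; 5) compare the growth rates. All indices below are large, and $h^k=h(x^k)$.

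*Stage 1.* Let $\mathcal K$ be the set of indices of V-, O- and M-iterates. At the $i$-th V-iterate $\beta r_k\le2^{-i}\phi_0$, and a similar bound holds for O-iterates. Each M-iterate at least halves $\sigma_k$. One of the three types accounts for at least a third of $n(k)$, so

$$\sigma_k\le C\,2^{-c\,n(k)}\quad\text{for some }c>0. \tag{16}$$

Suppose that $\mathcal K$ is finite. Then $\bar\lambda^k$ and $\phi_k$ are eventually constant. The V-test keeps failing, so $r_k$ and $\sigma_k$ are bounded away from zero. Comparison with $p=0$ in (5) shows that $p$ is bounded. Hence $\hat\lambda^k$, $\lambda^k$ and $q$ are bounded too.

By (6), $D_k\le-c'\|(p,q)\|^2$ with $c'>0$. The Hessians of the merit functions are uniformly bounded on the trial segments, so $\alpha_k$ is bounded away from zero. Since $x^k$ converges, $p\to0$. Then (3) gives $r(x^k,\hat\lambda^k)\to0$, against (15). Thus $\mathcal K$ is infinite and $\sigma_k\to0$.

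Define

$$\Lambda_k=\max\{1,\|\lambda^0\|,\dots,\|\lambda^k\|\},\qquad S_k=\sigma_k^{-1/2},$$

$$e_k=\max\{\|h^k\|/\sigma_k,\,S_k\},\qquad \tilde e_k=\max\{\|h^k\|/\sigma_{k-1},\,S_{k-1}\},\qquad E_k=\max_{j\le k}e_j.$$

For $\bar k\le j<k$ we have $\bar\lambda^j=\bar\lambda^{\bar k}$, whose norm is at most $\Lambda_{\bar k}$. The ratio $\tau_k/\sigma_k$ is nondecreasing.

*Stage 2.* Taking inner products of the equations in (3) with $p$ and $\hat\lambda$ gives, at iteration $j$,

$$\hat\lambda^Th=\sigma_j\hat\lambda^T(\hat\lambda-\bar\lambda)+\nabla f^Tp+p^TH_jp+\mu^Tx^j.$$

Fix $k$. With the constants of Lemma 5.1, put

$$R=\Lambda_{\bar k}+C\max_{\bar k\le j<k}\|h^j\|^{1+\rho}/\sigma_j.$$

For $\bar k\le j<k$, that lemma yields

$$\sigma_j\|\hat\lambda\|^2\le\sigma_jR\|\hat\lambda\|-\nabla f^Tp-\kappa\|p\|^2+C\|h^j\|^\rho\|\nabla f+H_jp\|.$$

Now $\nabla f(x^j)\to\nabla f(x^*)$, and $\varepsilon_j\|p\|-\kappa\|p\|^2\le\varepsilon_j^2/(4\kappa)$. Using also $2R\|\hat\lambda\|\le R^2+\|\hat\lambda\|^2$, we obtain

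$$\sigma_j(\|\hat\lambda\|^2-R^2)\le-2\nabla f(x^*)^Tp+\varepsilon_j.$$

Let $\pi_j=2\nabla f(x^*)^T(x^j-x^*)$ and $U_j=\sigma_j(\|\lambda^j\|^2-R^2)+\pi_j$. By convexity of the squared norm,

$$\sigma_j(\|\lambda^{j+1}\|^2-R^2)+\pi_{j+1}\le(1-\alpha_j)U_j+\alpha_j(\pi_j+\varepsilon_j).$$

Since $\sigma_{j+1}\le\sigma_j$, the number $U_{j+1}$ is at most the larger of $\pi_{j+1}$ and the left side. Also $U_{\bar k}\le\pi_{\bar k}$. By induction, $U_j\le\sup_{i\ge\bar k}(|\pi_i|+\varepsilon_i)$ for $\bar k\le j\le k$. This supremum tends to zero, so

$$\Lambda_k\le\Lambda_{\bar k}+\varepsilon_kS_k+C\max_{\bar k\le j<k}\|h^j\|^{1+\rho}/\sigma_j. \tag{17}$$

Because $h^j\to0$, it follows that

$$\Lambda_k\le\Lambda_{\bar k}+\varepsilon_kE_k. \tag{18}$$

*Stage 3.* We claim that, at M-iterates,

$$\tilde e_k\le C(\Lambda_k+\tau_{k-1}/\sigma_{k-1}). \tag{19}$$

Write $e=\tilde e_k$, $\sigma=\sigma_{k-1}$ and $\tau=\tau_{k-1}$. If (19) fails, then $\Lambda_k+\tau/\sigma=o(e)$ along a subsequence of M-iterates, and there

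$$\tilde\lambda^k=(1+\nu)h^k/\sigma+o(e).$$

The M-test gives $r_O\le\tau$ at $(x^k,\tilde\lambda^k)$. So (2) provides $\mu\ge0$ with $\|J^T\tilde\lambda^k-\mu\|=O(1)$ and $\mu^Tx^k=O(e\tau)=o(\sigma e^2)$. Since $\|h^k\|\le\sigma e$ and $\sigma e^2\ge1$, Lemma 5.1 gives

$$(1+\nu)\|h^k\|^2/\sigma=(\tilde\lambda^k)^Th^k+o(\sigma e^2)\le o(\sigma e^2).$$

Thus $\|h^k\|/\sigma=o(e)$. This forces $e=\sigma^{-1/2}$ and $1+\|\tilde\lambda^k\|=o(e)$. Moreover, $r(x^k,\tilde\lambda^k)\le\|h^k\|+\tau=o(\sigma e)$. The product of the last two estimates contradicts (15), which proves (19).

*Stage 4.* Call $k$ a *record* if $\sigma_k=r_k^\gamma$. At a record $r_k\le1$, and so $\sigma_k\ge r_k^2$ because $\gamma\le2$. By (15),

$$e_k\le1/r_k\le2\Lambda_k/\delta\qquad\text{at records}. \tag{20}$$

For any $k$, let $j$ be the smallest index in $[\bar k,k-1]$ with $\sigma_j=\sigma_{k-1}=:\sigma$. Either $j=\bar k$ or $j$ is a record. With the ordinary line search, iterations $j,\dots,k-1$ use one and the same merit function, and none of them increases it. That function is

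$$M=f-\tfrac\sigma2\|\bar\lambda\|^2+\tfrac\sigma2W^2,\qquad W=\big(\|\bar\lambda+h/\sigma\|^2+\nu\|\bar\lambda-\lambda+h/\sigma\|^2\big)^{1/2}.$$

Hence $W$ grows by at most $(2|f(x^j)-f(x^k)|/\sigma)^{1/2}$ between iterates $j$ and $k$. At both of them, $W/\sqrt{1+\nu}$ differs from $\|h\|/\sigma$ by at most $2\Lambda_k$. Together with (20), this gives

$$\tilde e_k\le(1+\varepsilon_k)e_j+4\Lambda_k\le(1+\varepsilon_k)E_{\bar k}+C\Lambda_k.$$

If $k$ is a record, (20) bounds $e_k$. Otherwise $e_k=\tilde e_k$, except at an M-iterate, where $e_k\le2\tilde e_k$ and $\tau_{\bar k}/\tau_k=2$. Apply these observations to every index in $(\bar k,k]$, of which only $k$ can be an M-iterate. We obtain

$$E_k\le(1+\varepsilon_k)\frac{\tau_{\bar k}}{\tau_k}E_{\bar k}+C\Lambda_k. \tag{21}$$

Using (19) at M-iterates instead, we also obtain

$$E_k\le(1+\varepsilon_k)E_{\bar k}+C(\Lambda_k+\tau_k/\sigma_k). \tag{22}$$

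*Stage 5.* By (16), $\exp(o(n(k)))=S_k^{o(1)}$. Apply Lemma 5.2 to (18) and (21) with $w_k=1/\tau_k$, and then to (18) and (22) with $w_k=\tau_k/\sigma_k$. This gives

$$S_k\le E_k\le S_k^{o(1)}\min\{1/\tau_k,\ \tau_kS_k^2\}.$$

The minimum is at most the geometric mean $S_k$. Therefore

$$E_k\le S_k^{1+o(1)}\qquad\text{and}\qquad 1/\tau_k\le S_k^{1+o(1)}. \tag{23}$$

The first bound implies $\|h^j\|^{1+\rho}/\sigma_j\le S_j^{1-\rho+o(1)}=o(S_j)$. So (17) improves to

$$\Lambda_k\le\Lambda_{\bar k}+\varepsilon_kS_k.$$

If $(\bar k,k]$ contains no record, then $S_k=(\tau_{\bar k}/\tau_k)^{1/2}S_{\bar k}$. If it contains one, then (20) at the last record gives $S_k\le C\Lambda_k$. Hence Lemma 5.2 applies a third time, with $b_k=S_k$ and $w_k=\tau_k^{-1/2}$. With (23), it gives

$$S_k\le S_k^{o(1)}\tau_k^{-1/2}\le S_k^{1/2+o(1)}.$$

This is impossible, because $S_k\to\infty$. ∎

The restriction on $\gamma$ was used only in (20). It cannot be relaxed.

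**Theorem 5.2.** *Let $\gamma>2$ be rational and $\eta\le1/3$. There are an instance of (1) and initial values for which Algorithm 1, with the ordinary line search and $H_k=I$, takes only unit steps and converges to a feasible point $x^*$ that is not CAKKT. The objective is linear, and $h$ is analytic near $x^*$.*

*Proof.* Use (7) with $f_0=0$. Choose an integer $N\ge4$ such that $(\gamma-2)N$ is an integer at least $2$. Let $\theta=1/2$ and $\sigma=t^{\gamma N}$, and put

$$v=\tfrac23t^N,\qquad c=\tfrac N3t^{N-1},\qquad q_4=\frac{t^N}{3(\sigma+c^2)},\qquad d=c\,q_4.$$

The function $d$ is analytic at $0$, with $d=t/N+O(t^2)$. With $z_A=(t,0,t)$ and $z_B=(t,0,t-d)$, the cycle will be

$$(z_A(t),\ell(t))\to(z_B(t),\ell(t)+q_4\mathbf e_4)\to(z_A(t/2),\ell(t/2)),$$

with $\bar\lambda=\ell(t)$ in both steps.

On $z_A$, prescribe $V^A=t^N(\frac23,\frac23,0,\frac13)$. Let the first two rows of $G^A$ be $(v'-v/d,\,0,\,v/d)$, the third be zero, and the fourth be $(0,0,c)$. Then $G^Az_A'=(V^A)'$, and (8) holds with $p=(0,0,-d)$ and $\hat\lambda=\ell+q_4\mathbf e_4$. At $(z_A,\ell)$ we have $\nabla_xL=0$ and $r=t^N$.

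On $z_B$, apply Lemma 4.2 with

$$p=z_A(t/2)-z_B(t),\qquad\omega=\sigma\big(\ell(t/2)-\ell(t)\big),\qquad V_4=2(t/2)^N.$$

The determinant of $z_B'$, $p/t$ and $\mathbf e_2$ at $t=0$ is $\pm1/(2N)$. The functions $a$ and $b$ are analytic and $O(t^2)$. So $V^B$ and $G^B$ are analytic, with

$$V^B=(t/2)^N(\tfrac23,\tfrac23,0,2)+O(t^{N+1}),\qquad G^B=O(t^{N-1}).$$

Lemma 4.1, with $P_A=w-s+d(s)$ and $P_B=w-s$, provides $g$ near $0$. Extend it smoothly to $\mathbb R^3$.

Start at $(z_A(t_0),\ell(t_0))$ with $\sigma_0=t_0^{\gamma N}$, $\phi_0=\psi_0=\beta/2$, $\tau_0=1/4$ and $t_0>0$ small. Throughout the cycle, $\|h\|$ has exact order $t^N$ and the multipliers are $O(t^{-N})$. Since $\sigma=o(t^{2N})$,

$$M=(1+\nu+o(1))\frac{\|h\|^2}{2\sigma},\qquad D_k=-(1+\nu+o(1))\frac{\|h\|^2}{\sigma}.$$

The two steps multiply $\|h\|^2$ by $\frac{44}9\,4^{-N}+o(1)$ and by $\frac9{44}+o(1)$. Both factors are below $1/4$. Hence $\Delta M/D_k\ge3/8-o(1)>\eta$, and the unit steps are accepted.

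At the middle point of the cycle, $\partial_yM\ge\partial_yL=1-2^{-N}>1/2$. It is therefore an F-iterate, and $\sigma$ is unchanged. The last point is a V-iterate, because its residual decreases by the factor $2^{-N}$ per cycle while $\phi_k$ is only halved. There Step 4 sets $\sigma=(t/2)^{\gamma N}$. The cycle repeats, and the iterates converge to the point $x^*$ of (7), which is not CAKKT. ∎

# 6 Final remarks

Using a penalty function as merit function does not make an SQP method compatible with the WCAKKT conditions, even for polynomial data. So the theory of [12] does not extend to the method of [11] as conjectured. Under the hypotheses of Theorem 5.1 it does extend once the line search uses a single penalty parameter, and the admissible range $\gamma\le2$ cannot be enlarged to any longer interval.

Our counterexamples are single orbits with $H_k=I$. We do not claim failure from an open set of starting points, or with exact Hessians. Theorem 5.1 assumes that the primal sequence converges, and we leave open whether it extends to runs that are merely bounded.
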